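# AN O(n/log n) RECENTERING BOUND FOR THE LONG-UPDATE PRIMAL-DUAL ALGORITHM ON MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical long-update primal-dual algorithm has the same known iteration bound, $O(n\log\frac{n\mu^0}{\epsilon})$, for monotone linear complementarity problems and for their semidefinite extension. We ask whether the two classes are equally hard for it, and show that they are not. In the linear case, with a fixed update parameter and a proximity threshold $1\le\tau\le\sqrt n$, explicit step sizes in $(0,1]$ give the bound $O(\frac n{\log n}\log\frac{n\mu^0}{\epsilon})$. Suppose further that $\tau=1$, that $n$ is large and that the iterates must satisfy $x_iy_i\ge\gamma\mu$, where $n^{-1}\log^3n\le\gamma\le\frac12$. Then the worst-case cost of one halving of $\mu$, with the best step sizes in $(0,1]$, has exact order $n/\log(1/\gamma)$. In the semidefinite case, for $\tau=1$ and large $n$, an explicit monotone problem needs $\Omega(n)$ steps after each halving, for all step sizes in $(0,1]$. The improvement is asymptotic and appears only for very large $n$.

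**MSC 2020.** 90C33, 90C51, 90C22.

**Keywords.** Linear and semidefinite complementarity problems, interior point methods, long-update algorithms, step size, iteration bounds.

## 1. INTRODUCTION

Write $\mathbb S^n$ for the real symmetric matrices of order $n$. Given a linear map $L:\mathbb S^n\to\mathbb S^n$ and $Q\in\mathbb S^n$, the semidefinite linear complementarity problem (SDLCP) asks for $X,Y$ with

$$Y=L(X)+Q,\qquad X\succeq0,\quad Y\succeq0,\quad XY=0. \tag{1}$$

Given an $n$-dimensional affine subspace $\mathcal A$ of $\mathbb R^n\times\mathbb R^n$, the linear complementarity problem (LCP) asks for $z=(x,y)$ with

$$z\in\mathcal A,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{2}$$

The case $y=Mx+b$ is the diagonal case of (1). The form (2) also covers linear and convex quadratic programming.

The long-update algorithm reduces the barrier parameter $\mu$ by a fixed factor and then recenters by damped Newton steps. For linear programming its classical bound is $O(n\log\frac{n\mu^0}\epsilon)$ iterations [10, 13]. Peng, Roos and Terlaky [11] obtained the same bound for semidefinite programming with Nesterov-Todd (NT) directions. Achache and Boudiaf [1] extended it to the monotone SDLCP, a problem going back to [7].

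Better bounds are known for small updates [13] and for modified directions [2, 12], and the dependence on the handicap of a sufficient LCP was recently improved in [8]. We know of no smaller bound for the long-update algorithm itself, with the unmodified direction and a common primal-dual step size in $(0,1]$. Todd and Ye [14] proved a lower bound of order $n^{1/3}$ for a class of long-step methods.

The analysis in [1] reduces each matrix step to inequalities between eigenvalues, and arrives at the order of complexity known for vectors. Our goal is to decide whether the vector problem really is as hard as the matrix problem. We prove three results.

- On a monotone LCP, a strictly feasible point of proximity at most $R\ge2$ can be recentered in $O(R^2/\log R)$ steps, independently of $n$. The previous estimate is $O(R^2)$. This saves a factor $\log n$ in the long-update bound (Theorems 8 and 9).
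- Among step sizes that keep $x_iy_i\ge\gamma\mu$, with $n^{-1}\log^3n\le\gamma\le\frac12$, the best possible saving in one halving of $\mu$ has order $\log(1/\gamma)$ (Theorems 8 and 10, for $1\le\tau\le\sqrt n/6$).
- For the monotone SDLCP, step sizes in $(0,1]$ can save at most a constant factor (Theorem 11, for a fixed update parameter $\theta$ and $1\le\tau\le\theta\sqrt{n-2}/8$).

The first result is the main one. If the usual step is enlarged by a factor of order $\kappa$, only $O(\kappa)$ of the products $x_iy_i$ can be small at a time. Over a short period the corresponding variables follow an algebraic curve of degree $2^{O(\kappa)}$, which cannot oscillate enough to drive a product to zero.

Bézout bounds were applied to central paths by Dedieu, Malajovich and Shub [5]. Our example for the LCP combines the repeated folding of Ben-Tal and Nemirovski [3] with repeated constraints, as used in [6]. A different gap between the linear and semidefinite cases, for affine scaling, was found in [9].

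Section 2 describes the search directions. Section 3 contains the algorithm, its analysis and the lower bounds. Section 4 lists what remains open.

Products, quotients, functions and inequalities of vectors are taken componentwise, and a scalar in a vector formula stands for a constant vector. The Euclidean norm is $\|\cdot\|$, the $\ell_1$ norm is $\|\cdot\|_1$, and $\log$ is the natural logarithm. Constants in $O(\cdot)$ are absolute unless we say otherwise. We assume $n\ge2$ and $n\mu^0\ge2\epsilon$.

## 2. CENTRAL PATH AND SEARCH DIRECTIONS FOR SDLCP AND LCP

A point is *strictly feasible* if it satisfies the affine constraint and $X,Y\succ0$, respectively $x,y>0$. Two hypotheses are in force.

**Hypothesis 1.** The problem is monotone. For (1) this means $\operatorname{Tr}(XL(X))\ge0$ on $\mathbb S^n$. For (2) it means $(x-x')^T(y-y')\ge0$ for all $z,z'\in\mathcal A$.

**Hypothesis 2.** A strictly feasible point is given.

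The $\mu$-center is the strictly feasible point with $XY=\mu I$, respectively $xy=\mu$. These points form the central path. Linearization gives

$$\Delta Y=L(\Delta X),\qquad X\Delta Y+\Delta XY=\mu I-XY. \tag{3}$$

Let $D\succ0$ satisfy $DYD=X$. Apply $A\mapsto D^{-1/2}AD^{1/2}$ to the second equation and take symmetric parts. The resulting system has a unique symmetric solution, the NT direction (see [1]). In particular, a symmetric solution of (3), if there is one, is the NT direction.

A *step of size $\alpha$* adds $\alpha$ times this direction to the current point. **All step sizes lie in $(0,1]$.** As in [1, 11], the proximity $\delta\ge0$ is defined by

$$4\delta^2=\mu^{-1}\operatorname{Tr}(XY)-2n+\mu\operatorname{Tr}\big((XY)^{-1}\big). \tag{4}$$

For the LCP, the direction $\Delta z=(\Delta x,\Delta y)$ is parallel to $\mathcal A$ and satisfies

$$y\Delta x+x\Delta y=\mu-xy. \tag{5}$$

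Its proximity is (4) with $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$.

REMARK 1. Let $d_1,d_2$ be positive vectors. If $(a,b)$ is parallel to $\mathcal A$ and $d_1a+d_2b=0$, then $0\le a^Tb=-\sum_j(d_1/d_2)_ja_j^2$, so $a=b=0$. Hence every system $d_1a+d_2b=c$, and (5) in particular, has a unique solution parallel to $\mathcal A$. □

While $\mu$ is fixed we divide $x$ and $y$ by $\sqrt\mu$, so that $\mu=1$. For a strictly feasible point of the LCP put

$$w=xy,\quad v=\sqrt w,\quad \phi=\tfrac12\log\frac xy,\quad p=\frac{1-w}{2v},\quad q=\frac v2\Big(\frac{\Delta x}x-\frac{\Delta y}y\Big).$$

Then $4\delta^2=\sum_j\psi(w_j)$, where $\psi(s)=s+s^{-1}-2$ is convex and $\psi(1)=0$. By (5) and Hypothesis 1,

$$\frac{\Delta x}x=\frac{p+q}v,\qquad\frac{\Delta y}y=\frac{p-q}v,\qquad\Delta x\Delta y=p^2-q^2,\qquad\|q\|\le\|p\|=\delta. \tag{6}$$

The products at $z+\beta\Delta z$ are therefore

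$$w(\beta)=(1-\beta)w+\beta+\beta^2(p^2-q^2)=(v+\beta p)^2-\beta^2q^2. \tag{7}$$

If that point is strictly feasible, then also

$$\phi(\beta)-\phi=\operatorname{artanh}\frac{\beta q}{v+\beta p}. \tag{8}$$

## 3. THE ALGORITHM AND ITS COMPLEXITY ANALYSIS

Until Theorem 11 we deal with the LCP. We need two technical facts.

LEMMA 2. *For positive numbers $x_j,y_j,x_j',y_j'$ one has*

$$(x_j-x_j')(y_j-y_j')=(v_j-v_j')^2-4v_jv_j'\sinh^2\frac{\phi_j-\phi_j'}2. \tag{9}$$

*Consequently, strictly feasible points $z,z'$ satisfy $v_iv_i'(\phi_i-\phi_i')^2\le\|v-v'\|^2$ for every $i$.*

*Proof.* Substituting $x=ve^\phi$ and $y=ve^{-\phi}$ gives (9). Sum over $j$, and use Hypothesis 1 and $4\sinh^2(s/2)\ge s^2$. □

LEMMA 3 (Bézout's inequality, see [4, Section 11.5]). *A system of $k$ real polynomial equations in $k$ unknowns, of degrees $d_1,\dots,d_k$, has at most $d_1\cdots d_k$ real solutions with nonsingular Jacobian.*

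### 3.1. The Algorithm

The generic algorithm of [1] alternates an update of $\mu$ with an inner loop of Newton steps that lasts until $\delta<\tau$. We change only its step sizes. The parameter $\gamma$ is an optional lower bound on $xy/\mu$. Negative powers of $\gamma=0$ are read as $+\infty$.

```text
Input: ε > 0;  0 < θ < 1;  τ ≥ 1;  0 ≤ γ ≤ 1/2;
       μ⁰ > 0 and a strictly feasible (x,y) with δ ≤ τ and xy ≥ γμ⁰.
μ := μ⁰
while nμ ≥ ε do
    μ := (1 − θ)μ
    while δ ≥ τ do                                  (one round)
        R := δ;   P := ⌊min{R^(1/20), γ^(−1/22)}⌋
        if P < 100 then
            take ⌈4R²⌉ steps of size 1/(4R²)
        else
            κ := (log₂ P)/2
            take ⌈8R²/P²⌉ steps of size 1/(4R²)
            take ⌈R²/κ⌉ steps of size κ/R²
```

The direction (5) is recomputed at every step. A round is abandoned as soon as $\delta<\tau$.

### 3.2. Complexity analysis

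Let $\mu=1$, and let $z^0,z^1,\dots$ be generated with a constant step size $\alpha$. Superscripts refer to these iterates, and $\delta_k$ is the proximity of $z^k$. Put

$$t_k=1-(1-\alpha)^k\le k\alpha,\qquad\bar w(t)=(1-t)w^0+t.$$

Suppose that $z^0,\dots,z^{k-1}$ are strictly feasible with proximity at most $R$. By (7),

$$w^k=\bar w(t_k)+E^k,\qquad E^k=\alpha^2\sum_{l<k}(1-\alpha)^{k-1-l}\big((p^l)^2-(q^l)^2\big).$$

By (6), the positive and negative parts of $E^k$ satisfy

$$\|E^k_+\|_1\le\alpha R^2t_k,\qquad\|E^k_-\|_1\le\alpha R^2t_k. \tag{10}$$

We first treat the ordinary step. The estimate of $\delta$ follows the argument of [1, 11].

LEMMA 4. *Let $z^0$ be strictly feasible, $R\ge\max\{1,\delta_0\}$ and $\alpha=1/(4R^2)$. Then all iterates are strictly feasible, and*

$$w^k\ge(1-t_k)w^0+\tfrac34t_k,\qquad\delta_k^2\le(1-t_k)R^2+\tfrac1{24}t_k.$$

*Proof.* Consider one step from a point with $\delta\le R$. For $0\le\beta\le\alpha$, (6) and (7) give $w(\beta)\ge(1-\beta)w+\frac34\beta>0$. So no variable vanishes along the step.

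Next, $w(\alpha)=(1-\alpha)w+\alpha(1+s)$ with $s=\alpha(p^2-q^2)$ and $\|s_\pm\|_1\le\frac14$. Hence

$$\sum_j\psi(1+s_j)=\sum_j\frac{s_j^2}{1+s_j}\le\frac1{16}+\frac1{12}<\frac16.$$

By convexity the new squared proximity is at most $(1-\alpha)\delta^2+\alpha/24\le R^2$. Induction completes the proof. □

We turn to the enlarged step. For the rest of this subsection $P\ge100$ is an integer and

$$R\ge P^{20},\qquad\kappa=\tfrac12\log_2P,\qquad\alpha=\frac\kappa{R^2},\qquad\nu=P^{-11},\qquad T=\frac{P^3\nu}R.$$

Note that

$$TR=P^{-8},\qquad PT\le P^{-5}\nu^2,\qquad 1+\kappa\le2\kappa\le P. \tag{11}$$

Call a strictly feasible point *admissible* if $\delta\le R$, $w\ge\nu^2$, and at most $\log_2P$ indices $j$ have $w_j<P^{-2}$.

LEMMA 5. *Let $z^0$ be admissible and let $w_i^0<P^{-2}$. There is a function $f$ on $[0,T]$, of total variation at most $13P\log P$, with the following property. If $t\in[0,T]$ and a strictly feasible $z$ satisfies*

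$$w\ge\nu^2/4,\qquad\|w-\bar w(t)\|_1\le3P^{-4}\nu^2, \tag{12}$$

*then $|\phi_i-f(t)|\le12P^{-4}$.*

*Proof.* Let $B=\{j:w_j^0<P^{-2}\}$. For $t\in[0,T]$ consider the following system for $\hat z\in\mathcal A$:

$$\begin{cases}\hat x_j\hat y_j=w_j^0,\quad\hat x_j>0,&j\in B,\\ y_j^0(\hat x_j-x_j^0)+x_j^0(\hat y_j-y_j^0)=t(1-w_j^0),&j\notin B.\end{cases} \tag{13}$$

*Existence of a solution curve.* For $j\notin B$, a solution can be written as

$$\hat x_j=x_j^0\Big(1+\frac{tp_j^0+g_j}{v_j^0}\Big),\qquad\hat y_j=y_j^0\Big(1+\frac{tp_j^0-g_j}{v_j^0}\Big)$$

with real $g_j$. Hypothesis 1 for $\hat z$ and $z^0$, with (9) applied on $B$, gives

$$\sum_{j\notin B}g_j^2+\sum_{j\in B}4w_j^0\sinh^2\frac{\hat\phi_j-\phi_j^0}2\le t^2R^2\le P^{-16}. \tag{14}$$

For $j\notin B$ we get $|tp_j^0\pm g_j|/v_j^0\le2P^{-7}$, so $\hat x_j,\hat y_j>0$ and $\hat v_j\ge1/(2P)$. Together with (14), this confines all solutions to a compact set of strictly feasible points.

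By Remark 1, the Jacobian of (13) with respect to $\hat z$ is nonsingular at every solution. The implicit function theorem and compactness thus give a real analytic solution $\hat z(t)$ on $[0,T]$ with $\hat z(0)=z^0$. Set $f(t)=\hat\phi_i(t)$.

*The variation of $f$.* From (14) and $w_i^0\ge\nu^2$ we have $2|\sinh\frac{f(t)-f(0)}2|\le P^3$. So the range of $f$ has length at most $4\log(P^3+1)\le13\log P$.

We may assume that $f$ is not constant. It then has finitely many critical values. Let $c$ be any other value, and append to the equations of (13) the linear equation $\hat x_i-e^{2c}\hat y_i=0$. This gives $n+1$ equations on the $(n+1)$-dimensional space $\mathcal A\times\mathbb R$. Of these, $|B|$ have degree at most two and the others are linear.

Each $t$ with $f(t)=c$ gives a solution $(\hat z(t),t)$. There the kernel of the Jacobian of the first $n$ equations is spanned by $(\hat z'(t),1)$. The derivative of the last equation along this vector is $2\hat x_if'(t)\ne0$, so the solution is nonsingular. By Lemma 3, $f$ takes the value $c$ at most $2^{|B|}\le P$ times. Integration over $c$ bounds the variation by $13P\log P$.

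*Approximation.* For $j\in B$ we have $|\hat w_j-\bar w_j(t)|\le T$, and by (11) these terms sum to at most $P^{-5}\nu^2$. For $j\notin B$ we have $\hat w_j-\bar w_j(t)=t^2(p_j^0)^2-g_j^2$, and the absolute values sum to at most $2P^{-16}$.

Now use $|v_j-\hat v_j|\le|w_j-\hat w_j|/\hat v_j$, where $\hat v_j\ge\nu$ always and $\hat v_j\ge1/(2P)$ outside $B$. With (12) this yields

$$\|v-\hat v\|\le3P^{-4}\nu+P^{-5}\nu+4P^{-15}\le8P^{-4}\nu.$$

Since $v_i\hat v_i\ge\nu^2/2$, Lemma 2 gives $|\phi_i-f(t)|\le8\sqrt2P^{-4}\le12P^{-4}$. □

The next lemma shows that a very small product must grow over a suitable number of steps, although single steps may decrease it. Put

$$J=\Big\lfloor\frac{P^{-2}\nu}{\alpha R}\Big\rfloor\ge P^6,\qquad N=(P^5-1)J,$$

so that $(N+J)\alpha\le T$.

LEMMA 6. *If $z^0,\dots,z^{N-1}$ are admissible and $w_i^0\le2\nu^2$, then $w_i^N>w_i^0$.*

*Proof.* By (10) and (11), $w_i^k\le w_i^0+(1+\kappa)T\le4\nu^2$ for $k\le N$. Put $\beta=t_J$. Since $\frac34J\alpha\le\beta\le J\alpha$, we have

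$$\tfrac12P^{-2}\nu\le\beta R\le P^{-2}\nu.$$

For $k<N$ consider the auxiliary point $\tilde z=z^k+\beta\Delta z^k$. By (6), its variables differ from those of $z^k$ by a relative amount of at most $2\beta R/\nu\le2P^{-2}$. So $\tilde z$ is strictly feasible and $\tilde w\ge\nu^2/4$. Since $(1-\beta)(1-t_k)=1-t_{k+J}$, (7) gives

$$\tilde w-\bar w(t_{k+J})=(1-\beta)E^k+\beta^2\big((p^k)^2-(q^k)^2\big).$$

The right side has $\ell_1$ norm at most $2\kappa T+2P^{-4}\nu^2\le3P^{-4}\nu^2$. Thus (12) holds for $\tilde z$ with $t=t_{k+J}$. By (10) it also holds for $z^k$ with $t=t_k$. Lemma 5 yields

$$|\tilde\phi_i-\phi_i^k|\le|f(t_{k+J})-f(t_k)|+24P^{-4}.$$

On the other hand $0<v_i^k+\beta p_i^k\le3\nu$, so (8) gives

$$|\tilde\phi_i-\phi_i^k|\ge\frac{\beta|q_i^k|}{3\nu}\ge\frac{|q_i^k|}{6P^2R}.$$

Each interval $[t_l,t_{l+1}]$ lies in at most $J$ of the intervals $[t_k,t_{k+J}]$. Averaging over $k$ therefore gives

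$$\frac1N\sum_{k<N}|q_i^k|\le6P^2R\Big(\frac{13P\log P}{P^5-1}+\frac{24}{P^4}\Big)\le R\,\frac{79\log P+144}{P^2}.$$

As $|q_i^k|\le R$ and $P\ge100$, it follows that

$$\frac1N\sum_{k<N}\alpha(q_i^k)^2\le\kappa\,\frac{79\log P+144}{P^2}<\frac12.$$

Finally, by (7),

$$w_i^N-w_i^0\ge\alpha\sum_{k<N}\big(1-w_i^k-\alpha(q_i^k)^2\big)\ge N\alpha\big(\tfrac12-4\nu^2\big)>0.\qquad\square$$

THEOREM 7. *Let $z^0$ be strictly feasible with $\delta_0\le R$ and $w^0\ge P^{-2}$. Then all iterates generated with $\alpha=\kappa/R^2$ are admissible, and*

$$\delta_k^2\le(1-t_k)R^2+t_kP^{25}.$$

*Proof.* The claim holds for $k=0$. Assume it up to $k$, and put $t=t_{k+1}$. The next step changes each variable by a relative amount of at most $2\alpha R/\nu\le P^{-8}$. So $z^{k+1}$ is strictly feasible.

We have $\bar w(t)\ge P^{-2}+t/2$. Hence $w_j^{k+1}<P^{-2}$ implies $E_j^{k+1}<-t/2$. By (10) this occurs for at most $2\kappa=\log_2P$ indices.

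Suppose that $w_i^{k+1}<\nu^2$. By (7), one step lowers $\min\{w_i,1\}$ by at most $\alpha\kappa$, and $N\alpha\kappa\le\kappa T<\nu^2$. So $w_i^l\le2\nu^2$ for $l=\max\{0,k+1-N\}$. Since $w_i^0\ge P^{-2}$, we must have $l=k+1-N>0$. Lemma 6, applied to the sequence starting at $z^l$, gives $w_i^{k+1}>w_i^l\ge\nu^2$, a contradiction. Thus $w^{k+1}\ge\nu^2$.

For $a\ge\nu^2$ and $b\ge P^{-2}$ we have

$$|\psi(a)-\psi(b)|=|a-b|\,|1-(ab)^{-1}|\le P^{24}|a-b|.$$

Convexity of $\psi$ and (10) now give

$$4\delta_{k+1}^2\le\sum_j\psi(\bar w_j(t))+P^{24}\|E^{k+1}\|_1\le4(1-t)R^2+2\kappa tP^{24}.$$

This implies the stated estimate, and with it $\delta_{k+1}\le R$. □

### 3.3. Iteration bounds

For $R\ge1$ write $\lambda(R)=\log\min\{2R,1/\gamma\}$, so that $\lambda(R)\ge\log2$.

THEOREM 8. *Let $R_0\ge1$. Suppose that an inner loop of the algorithm starts at a strictly feasible point of a monotone LCP with $\delta\le R_0$ and $xy\ge\gamma\mu$. Then all its iterates are strictly feasible and satisfy $xy\ge\gamma\mu$. It ends after $O(R_0^2/\lambda(R_0))$ steps.*

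*Proof.* Let $\mu=1$ and consider one round, with $R\ge\tau\ge1$. By Lemma 4, ordinary steps preserve strict feasibility, $w\ge\gamma$ and $\delta\le R$.

If $P<100$, the round has at most $5R^2$ steps. If completed, it ends with $\delta^2\le R^2/e+\frac1{24}\le R^2/2$.

If $P\ge100$, the ordinary steps produce

$$w\ge\tfrac34\big(1-e^{-2/P^2}\big)\ge P^{-2}.$$

Theorem 7 then applies to the enlarged steps. They are strictly feasible and keep $w\ge P^{-22}\ge\gamma$. The round has at most $2R^2/\kappa$ steps. If completed, it ends with $\delta^2\le R^2/e+P^{25}\le R^2/2$.

The definition of $P$ gives $\lambda(R)\le\log2+22\log(P+1)$. In both cases, therefore, a round has $O(R^2/\lambda(R))$ steps. For $1\le R\le R_0$,

$$\lambda(R_0)\le\lambda(R)+\log(R_0/R)\le2\lambda(R)R_0/R.$$

So a round has $O(RR_0/\lambda(R_0))$ steps. Successive values of $R$ decrease at least by the factor $\sqrt2$, and their sum is $O(R_0)$. □

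THEOREM 9. *Put $R_0=\dfrac{2\tau+\theta\sqrt n}{2\sqrt{1-\theta}}$. On a monotone LCP the algorithm takes*

$$O\Big(\frac{R_0^2}{\log\min\{2R_0,1/\gamma\}}\Big\lceil\frac1\theta\log\frac{n\mu^0}\epsilon\Big\rceil\Big)$$

*Newton steps. For $\gamma=0$ and $1\le\tau\le\sqrt n$ the number of steps is*

$$O\Big(\frac n{\log n}\log\frac{n\mu^0}\epsilon\Big),$$

*with a constant depending only on $\theta$.*

*Proof.* Let $v=\sqrt{xy/\mu}$ just before an update, when $\delta\le\tau$. After the update,

$$2\sqrt{1-\theta}\;\delta=\|(1-\theta)v^{-1}-v\|.$$

Treating $v_j\ge1$ and $v_j<1$ separately, we find $|(1-\theta)v_j^{-1}-v_j|\le|v_j^{-1}-v_j|+\theta$. Hence $\delta\le R_0$, as in [1, Lemma 9]. The update also preserves $xy\ge\gamma\mu$.

There are at most $\lceil\frac1\theta\log\frac{n\mu^0}\epsilon\rceil$ updates, so Theorem 8 gives the first bound. For the second, apply Theorem 8 with the larger value $3\sqrt n/(2\sqrt{1-\theta})$ in place of $R_0$. □

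### 3.4. Lower bounds

In this subsection the step sizes in $(0,1]$ are arbitrary, and may be chosen with full knowledge of the problem. The iterates are required to be strictly feasible.

THEOREM 10. *There are absolute constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $n^{-1}\log^3n\le\gamma\le\frac12$ there is a monotone LCP of order $n$ on which every sequence of Newton steps for $\mu=1$ that starts at the $2$-center and keeps $xy\ge\gamma$ needs at least*

$$\frac{cn}{\log(1/\gamma)}$$

*steps to reach $\delta\le\sqrt n/6$.*

*Proof.* *The problem.* Choose the integer $\ell$ with $\sqrt n/80<2^\ell\le\sqrt n/40$. Let $d$ be the least integer with $5(2/3)^d<\sqrt\gamma$, and put $m=\ell+d$ and $n'=n-m$. Then $d=O(\log\frac1\gamma)$, $m=O(\log n)$, and $n'\ge n/2$ for large $n$. Set

$$r_j=2^{\ell+2-j}\quad(0\le j\le\ell),\qquad r_j=5(2/3)^{j-\ell}\quad(\ell<j\le m).$$

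Define $y$ as an affine function of $x$ by $y_j=x_j$ for $j>m$ and

$$u_0=r_0+\frac2{\sqrt{n'}}\sum_{j>m}(x_j-\sqrt2),$$

$$y_j=x_j-u_{j-1},\qquad u_j=x_j+y_j-r_j\qquad(1\le j\le m).$$

Every direction parallel to this affine space satisfies

$$4\Delta x_j\Delta y_j=(\Delta u_j)^2-(\Delta u_{j-1})^2\qquad(1\le j\le m). \tag{15}$$

Also $\sum_{j>m}(\Delta x_j)^2\ge(\Delta u_0)^2/4$. Hence $\Delta x^T\Delta y\ge(\Delta u_m)^2/4$, and the problem is monotone. Its $2$-center is obtained by setting $x_j=\sqrt2$ for $j>m$ and solving for $j=1,\dots,m$ in turn.

The variables with $j>m$ keep a common value $\xi$, and $2\xi\Delta\xi=1-\xi^2$. Initially $u_0=r_0\le\sqrt n/10$. As long as $|u_0|\le r_0$ we have $\xi\ge0.9\sqrt2$, and so

$$-\Delta u_0=\sqrt{n'}(\xi-\xi^{-1})>\sqrt n/3,\qquad\delta\ge|\Delta u_0|/2>\sqrt n/6. \tag{16}$$

It suffices to bound the number $K$ of steps taken until $u_0<-r_0$ for the first time. By (16), the sizes of these steps satisfy $\sum\alpha\le6r_0/\sqrt n+1\le2$.

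*One step.* Suppose that one of these steps starts with $w_j\le2$ for all $j\le m$. Put

$$s_j=x_j+y_j=(u_{j-1}^2+4w_j)^{1/2}\ge2\sqrt\gamma.$$

If $1\le j\le\ell$ and $|u_{j-1}|\le r_{j-1}+a$ with $a\ge0$, then $s_j\le2r_j+a+2/r_j$, whence $|u_j|\le r_j+a+2/r_j$. Since $\sum_{j=1}^\ell2/r_j<1$, we get $|u_\ell|\le5$.

Some $j$ with $\ell<j\le m$ has $|u_{j-1}|\le\frac34s_j$. Otherwise, induction from $|u_\ell|\le5$ would give $s_j<2r_j$ and $|u_j|\le r_j$ for all these $j$, and then $s_m<2\sqrt\gamma$.

Equation (5) reads

$$\Delta u_j=\frac{u_{j-1}}{s_j}\Delta u_{j-1}+\frac{2(1-w_j)}{s_j}.$$

Here $|u_{j-1}|\le s_j$, and the last term is at most $\gamma^{-1/2}$ in absolute value. Put $\eta=m/\sqrt\gamma$, so that $\eta^2=O(n/\log n)$. For $i\in\{0,\ell\}$ we obtain $|\Delta u_m|\le\frac34|\Delta u_i|+\eta$, and hence $(\Delta u_m)^2\le\frac34(\Delta u_i)^2+4\eta^2$.

Let $G_i=\sum_{i<j\le m}w_j$, and let $G_i^+$ be its value after the step. By (7) and (15),

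$$0<G_i^+\le G_i+\alpha(m-i)+\alpha^2\eta^2-\tfrac1{16}(\alpha\Delta u_i)^2\qquad(i=0,\ell). \tag{17}$$

For $i=0$ and large $n$, (16) turns this into

$$0<G_0^+\le G_0+\alpha m-\alpha^2n/150. \tag{18}$$

In particular $\alpha^2\le450m/n$.

Along the step, $w_j(\beta)\le(v_j+\beta p_j)^2$ by (7). If $w_j\ge1$, this is at most $w_j$. If $w_j<1$, it is at most $(1+\alpha/(2\sqrt\gamma))^2=1+O(1/\log n)$. By induction, for large $n$, the bounds $w_j\le2$ hold along the whole polygonal path. So (17) and (18) hold at all $K$ steps.

*Summation.* Summing (18) gives $\sum\alpha^2\le600m/n$. Summing (17) with $i=\ell$ then gives

$$\tfrac1{16}\sum(\alpha\Delta u_\ell)^2\le4d+600m\eta^2/n=O(d). \tag{19}$$

For $j\le\ell$, call an arc of the path a *$j$-sweep* if $u_j\ge r_j-3$ at one end and $u_j\le3-r_j$ at the other. The whole path is a $0$-sweep.

Let $1\le j\le\ell$. At both ends of a $(j-1)$-sweep we have $u_j\ge|u_{j-1}|-r_j\ge r_j-3$. At some interior point $u_{j-1}=0$, and there $u_j=2\sqrt{w_j}-r_j<3-r_j$. So every $(j-1)$-sweep splits into two $j$-sweeps.

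The path therefore consists of $2^\ell$ $\ell$-sweeps. Since $r_\ell=4$,

$$\sum|\alpha\Delta u_\ell|\ge2^{\ell+1}>\sqrt n/40.$$

The Cauchy-Schwarz inequality and (19) yield $n=O(Kd)$, which is the claim. □

Take $\theta=\frac12$, $1\le\tau\le\sqrt n/6$ and $\gamma$ in the range of Theorem 10. Theorems 8 and 10 show that the optimal worst-case number of steps after one update, subject to $xy\ge\gamma\mu$, has exact order $n/\log(1/\gamma)$.

It remains to see that no such saving is possible for matrices.

THEOREM 11. *For every $n\ge3$ there is a monotone SDLCP of order $n$ with the following property. Let $0<\theta<1$ and $0<\tau\le\theta\sqrt{n-2}/8$, and start the generic algorithm at the $\mu^0$-center. Then, for all step sizes in $(0,1]$, every inner loop takes more than $(n-2)\theta^2/96$ NT steps.*

*Proof.* Put $n'=n-2$ and $\zeta=(2n')^{-1/2}\sum_{j\ge3}X_{jj}$. Let $L(X)$ be obtained from $X$ by replacing its leading $2\times2$ block with

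$$\begin{pmatrix}X_{22}&X_{12}-2\zeta\\X_{12}-2\zeta&-X_{11}\end{pmatrix}.$$

Let $Q_{22}=2$, and let the other entries of $Q$ vanish. Since $\sum_{j\ge3}X_{jj}^2\ge2\zeta^2$, we have $\operatorname{Tr}(XL(X))\ge2(X_{12}-\zeta)^2\ge0$.

The affine constraint holds on the plane of pairs

$$X=\begin{pmatrix}1&\zeta\\\zeta&a\end{pmatrix}\oplus\xi I_{n'},\qquad Y=\begin{pmatrix}a&-\zeta\\-\zeta&1\end{pmatrix}\oplus\xi I_{n'},\qquad\zeta=\xi\sqrt{n'/2}.$$

On this plane $XY=\omega I_2\oplus\xi^2I_{n'}$, where $\omega=a-n'\xi^2/2$. Strict feasibility means $\xi>0$ and $\omega>0$. The $\mu^0$-center is given by $\xi^2=\omega=\mu^0$.

The direction in the plane with $2\xi\Delta\xi=\mu-\xi^2$ and $\Delta a-n'\xi\Delta\xi=\mu-\omega$ solves (3), so it is the NT direction. Thus the iterates stay in the plane. With $h=\alpha(\xi^2-\mu)/(2\xi)$, a step gives $\xi^+=\xi-h$ and

$$(\xi^+)^2=(1-\alpha)\xi^2+\alpha\mu+h^2,\qquad\omega^+=(1-\alpha)\omega+\alpha\mu-\tfrac{n'}2h^2. \tag{20}$$

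Hence $\xi^2\ge\mu$ and $\omega\le\xi^2$ hold throughout.

Let $\xi_0$ be the value of $\xi$ just after an update, so that $\xi_0^2\ge\mu/(1-\theta)$. Put $H=(\xi_0-\sqrt\mu)/2\ge\theta\xi_0/4$. While $\xi>\xi_0-H=\sqrt\mu+H$, we have

$$\delta\ge\frac{\sqrt{n'}H}{2\sqrt\mu}\ge\tau,\qquad h\ge\frac{\alpha H}2.$$

So the inner loop continues at least until $\xi\le\xi_0-H$. Suppose that this first happens after $K$ steps, and let $S=\sum h\ge H$. Summing the second relation in (20) and using $\omega>0$, we get

$$\frac{n'S^2}{2K}\le\frac{n'}2\sum h^2<\xi_0^2+\frac{2\mu S}H\le\frac{3\xi_0^2S}H.$$

Therefore $K>n'H^2/(6\xi_0^2)\ge n'\theta^2/96$. □

For $\theta=\frac12$ and $1\le\tau\le\sqrt{n-2}/16$, the total number of steps is at least $\frac{n-2}{384}\log_2\frac{n\mu^0}\epsilon$. This matches the order of the upper bound in [1, Theorem 11].

## 4. CONCLUSION AND FUTURE RESEARCH

The monotone LCP and the monotone SDLCP have different worst-case complexities for the long-update algorithm. Take $\theta=\frac12$, $\tau=1$, large $n$ and the best step sizes in $(0,1]$. Then the SDLCP needs $\Theta(n\log\frac{n\mu^0}\epsilon)$ steps, while $O(\frac n{\log n}\log\frac{n\mu^0}\epsilon)$ steps suffice for the LCP, and hence for linear programming. By Theorem 10, a saving of unbounded order in a single update requires some ratios $x_iy_i/\mu$ to tend to zero with $n$.

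Our constants are not optimized. The enlarged steps are used only when $\delta\ge10^{40}$, so we make no practical claim for the rule. Theorem 10 concerns a single update, and it does not cover step sizes that let some $x_iy_i/\mu$ fall below $n^{-1}\log^3n$. Whether such steps can save more than a factor $\log n$ remains open.

## REFERENCES

[1] M. ACHACHE and N. BOUDIAF, *Complexity analysis of primal-dual algorithms for the semidefinite linear complementarity problem*, Rev. Anal. Numér. Théor. Approx., **40**, pp. 95–106, 2011.

[2] W. AI and S. ZHANG, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim., **16**, pp. 400–417, 2005.

[3] A. BEN-TAL and A. NEMIROVSKI, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., **26**, pp. 193–205, 2001.

[4] J. BOCHNAK, M. COSTE and M.-F. ROY, *Real Algebraic Geometry*, Springer, Berlin, 1998.

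[5] J.-P. DEDIEU, G. MALAJOVICH and M. SHUB, *On the curvature of the central path of linear programming theory*, Found. Comput. Math., **5**, pp. 145–171, 2005.

[6] A. DEZA, E. NEMATOLLAHI and T. TERLAKY, *How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds*, Math. Program., **113**, pp. 1–14, 2008.

[7] M. KOJIMA, S. SHINDOH and S. HARA, *Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices*, SIAM J. Optim., **7**, pp. 86–125, 1997.

[8] H. MA, L.A. VÉGH and A. VLADU, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[9] M. MURAMATSU and R.J. VANDERBEI, *Primal-dual affine-scaling algorithms fail for semidefinite programming*, Math. Oper. Res., **24**, pp. 149–175, 1999.

[10] J. PENG, C. ROOS and T. TERLAKY, *New complexity analysis of the primal-dual Newton method for linear optimization*, Ann. Oper. Res., **99**, pp. 23–39, 2000.

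[11] J. PENG, C. ROOS and T. TERLAKY, *New complexity analysis of the primal-dual method for semidefinite optimization based on the Nesterov-Todd direction*, J. Optim. Theory Appl., **109**, pp. 327–343, 2001.

[12] J. PENG, C. ROOS and T. TERLAKY, *Self-regular functions and new search directions for linear and semidefinite optimization*, Math. Program., **93**, pp. 129–171, 2002.

[13] C. ROOS, T. TERLAKY and J.-PH. VIAL, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, Wiley, Chichester, 1997.

[14] M.J. TODD and Y. YE, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., **62**, pp. 233–252, 1996.
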